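\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, bm}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Re}{\operatorname{Re}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{Stabilization beyond the energy norm for port-Hamiltonian systems with densities of bounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
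\noindent
Strict dissipation at one end makes the energy of a first-order port-Hamiltonian system decay exponentially if the energy density has bounded variation. We ask whether the state also decays in $L^p$ for $p \ne 2$, and in particular in the supremum norm. For separated characteristic speeds and densities without Cantor part it does, at the same rate. With a Cantor part this can fail for each $p \ne 2$, already for a string that is clamped at one end and damped at the other. For such strings we bound the growth rate in $L^p$ by means of a scalar differential equation. The bound is attained, for all $p$ at once, by Baire generic continuous impedances with given end values and a given bound on the variation. This yields the sharp threshold on the variation for stability in $L^p$, which is finite exactly for $p \ne 2$. We also identify the Wiener--Pitt phenomenon as the obstruction to pointwise decay of strings, and we give a devil's staircase string that is exponentially stable for $1<p<\infty$ but exponentially unstable for $p=\infty$.
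\end{abstract}

\section{Introduction}

This paper is about the decay of boundary-damped port-Hamiltonian systems in norms other than the energy norm. The systems in question have states $x(t,\cdot):[a,b]\to\C^m$ and read
\begin{align} \label{eq:phs}
\dot x = Ax := P_1\partial_\zeta(\cH x)+P_0\cH x, \qquad W_b(\cH x)(b)+W_a(\cH x)(a)=0.
\end{align}
Here $P_1=P_1^*$ is invertible, $P_0=-P_0^*$, and the energy density $\cH(\zeta)$ is self-adjoint, bounded and uniformly positive. Of the matrix $W=(W_b\ W_a)\in\C^{m\times 2m}$ we always assume that
\begin{align} \label{eq:diss}
f_b^*P_1f_b-f_a^*P_1f_a\le-\kappa|f_c|^2 \qquad ((f_b,f_a)\in\ker W)
\end{align}
for some $\kappa\ge0$ and some $c\in\{a,b\}$. Then $W$ has full rank and $A$ generates a contraction semigroup on $L^2$ with the energy norm~\cite{JaMoZw}. Schmid~\cite[Theorem~3.5]{Sc} proved that this semigroup is exponentially stable if $\kappa>0$ and $\cH$ is of bounded variation.

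Whether a string or a beam breaks, however, depends on its peak stress, which the energy does not control. We therefore study, for all $p\in[1,\infty]$, the growth bounds
\begin{align*}
\omega_p:=\inf\Big\{\omega\in\R:\ \sup_{t\ge0}\e^{-\omega t}\|\e^{At}\|_{p}<\infty\Big\}\in[-\infty,\infty],
\end{align*}
where $\|\e^{At}\|_p:=\sup\{\|\e^{At}x\|_p: x\in L^\infty,\ \norm{x}_p\le1\}$. Schmid's theorem says that $\omega_2<0$.
\smallskip

It turns out that jumps of $\cH$ are harmless for the other $\omega_p$, however many there are, whereas the Cantor part (the singular continuous part of $\mathrm{d}\cH$) is not. We say that the system has \emph{separated speeds} if the distance between distinct eigenvalues of $P_1\cH(\zeta)$ is bounded below uniformly in $\zeta$. Multiple eigenvalues are allowed. For such systems with $\cH\in BV$ we characterize $\omega_\infty$ by the invertibility of a measure (Theorem~\ref{thm:crit}). We deduce that $\omega_p=\omega_2$ for all $p$ if $\cH$ has no Cantor part (Corollary~\ref{cor:sbv}).

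Our main result describes what a Cantor part can do. Consider a string with mass density $\rho\in BV$, modulus of elasticity $T\in BV$ and impedance $Z=\sqrt{\rho T}$. It is clamped at $a$ and damped at $b$ by velocity feedback with gain $\mu>0$. We prove that $\omega_p\le\Omega_p$, where $\Omega_p$ is determined by a scalar differential equation. Equality holds for all $p$ on a residual set of continuous impedances with given end values and a given bound on $\Var(\log Z)$ (Theorem~\ref{thm:main}). In particular, we obtain the sharp threshold
\begin{align} \label{eq:Vp}
V_p(r):=2\int_{\pi/4}^{\operatorname{arccot}|r|}\frac{\mathrm{d}\vartheta}{G_p(\vartheta)},\qquad r:=\frac{\mu-Z(b)}{\mu+Z(b)},
\end{align}
where $G_p(\vartheta)$ is the value at $x=1$ of the least concave majorant of
\begin{align} \label{eq:h}
h_\vartheta(x):=\big|x^{1/p}\cos^2\vartheta-x^{1-1/p}\sin^2\vartheta\big|\qquad(x>0).
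\end{align}
Every string with $\Var(\log Z)<V_p(r)$ is exponentially stable in $L^p$. If the end values satisfy $|\log (Z(b)/Z(a))|>V_p(r)$, then a generic continuous monotone impedance gives exponential \emph{growth} in $L^p$, although the energy decays exponentially. The threshold is finite for every $p\ne2$. So Schmid's theorem holds in $L^2$ and in no other $L^p$. For the supremum norm,
\begin{align} \label{eq:Vinf}
V_\infty(r)=2\arctan\min\{\mu/Z(b),Z(b)/\mu\}\le\pi/2 .
\end{align}

Two further results concern this norm. We characterize the measures $\nu$ for which all strings with $\mathrm{d}Z\ll\nu$ (in the travel time coordinate) are exponentially stable in $L^\infty$ for all gains (Theorem~\ref{thm:iff}). We also give an explicit string, built from the middle-third Cantor function, with $\omega_p=\omega_2<0$ for $1<p<\infty$ and $\omega_\infty>0$ (Example~\ref{ex:cantor}). It is not bounded-input bounded-output (BIBO) stable.
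\smallskip

Earlier work on rough energy densities deals with $p=2$. This includes the string treated by Cox and Zuazua~\cite{CoZu} and the characterizations of exponential stability in~\cite{TrWa}, \cite{KuWa}. For regular coefficients, and under restrictions on coinciding speeds, growth in $L^p$ is governed by the spectrum~\cite{NeRiLo}, \cite{Li}. See~\cite{BrAuBr} for related results on difference equations. Our strings show that this principle does not extend to $BV$, since all their eigenvalues have real part at most $\omega_2<0$. For quasilinear systems, stability was already known to depend on the norm~\cite{CoNg}. Sufficient conditions for BIBO stability of port-Hamiltonian systems are given in~\cite{ScWi}, where it is pointed out that the exponentially stable but not BIBO stable system of~\cite{ScWiZw} is not hyperbolic.

The closest result we know is due to Beli, Ignat and Zuazua~\cite{BeIgZu}. They prove an $L^1$-type dispersive estimate for waves on the line with $\rho=1$ and $\Var(\log T)<2\pi$, and they show that above $2\pi$ its constant is not uniform over step functions. After reflection at the clamped end, their threshold agrees with our $V_\infty(0)$, and like them we use layers of rationally independent widths. By Corollary~\ref{cor:sbv}, however, no step function is unstable. What is new here is exponential growth in one fixed medium, with its exact rate for every $p$. The underlying phenomenon of harmonic analysis is due to Wiener and Pitt~\cite{WiPi} and, for $L^p$-multipliers, to Igari~\cite{Ig}. Our upper bound uses weighted Lyapunov functionals of the kind studied in~\cite{BaCo}, \cite{Ha}.
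\smallskip

We use the following notation. Functions of bounded variation are taken right-continuous, and continuous at the right endpoint. By $\fM$ we denote the Banach algebra of complex Borel measures on $\R$ under convolution, and $\delta_t$ is the point mass at $t$. We put $\sigma^*(B):=\overline{\sigma(-B)}$, with an additional transposition for matrices. For a compactly supported measure or function $\sigma$ we write
\begin{align*}
\hat\sigma(s):=\int\e^{-st}\d\sigma(t),\qquad \sigma_s:=\e^{-st}\sigma \qquad(s\in\C).
\end{align*}
The map $\sigma\mapsto\sigma_s$ respects convolution, and $\sigma_s$ is norm continuous in $s$. Finally, $g_*\sigma$ is the image of $\sigma$ under a map $g$, and $C$ is a constant that may change from line to line.

\section{Some technical preliminaries}

The purpose of this section is to represent the sideways evolution of~\eqref{eq:phs} by convolution with measures. We begin with the classes of measures that will occur; see~\cite{GrMc} for background.

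A \emph{character} is a non-zero multiplicative linear functional. By Gelfand's theory, $\sigma$ is invertible in $\fM$ if and only if no character vanishes at $\sigma$. By an \emph{L-algebra} we mean a closed subalgebra of $\fM$ that contains all point masses and, together with $\sigma$, all $\sigma'\ll|\sigma|$. Let $\mathfrak N$ be the set of measures without singular continuous part. The theorem of Wiener and Pitt~\cite{WiPi} states that
\begin{align} \label{eq:WP}
\sigma\in\mathfrak N\ \text{ and }\ \inf_{\lambda\in\R}|\hat\sigma(i\lambda)|>0\quad\Longrightarrow\quad\sigma\text{ is invertible in }\fM.
\end{align}
For general $\sigma$ this is false, and a measure with real Fourier transform can have non-real spectrum. This is the Wiener--Pitt phenomenon. We call $\sigma$ \emph{spectrally symmetric}, and write $\sigma\in\mathfrak S$, if $\sigma'+\sigma'^*$ has real spectrum in $\fM$ for every $\sigma'\ll|\sigma|$. Applying this to $\sigma'$ and $i\sigma'$, we see that it is equivalent to
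\begin{align} \label{eq:herm}
\chi(\sigma'^*)=\overline{\chi(\sigma')}\qquad\text{for all characters $\chi$ of $\fM$ and all }\sigma'\ll|\sigma|.
\end{align}

\begin{lm} \label{lm:Lalg}
Both $\mathfrak N$ and $\mathfrak S$ are L-algebras.
\end{lm}

\begin{proof}
For $\mathfrak N$ this is clear because $L^1$ is a closed ideal of $\fM$. The measures $\sigma'$ that satisfy the identity in~\eqref{eq:herm} for all $\chi$ form a closed subalgebra. It contains $\delta_t$, because $\delta_t^*=\delta_t^{-1}$ and $|\chi(\delta_t)|=1$. A measure that is absolutely continuous with respect to a countable sum of positive measures splits into a norm convergent sum of corresponding pieces. So $\mathfrak S$ is a closed subspace. If $\sigma'$ has density $g$ with respect to $|\sigma_1|*|\sigma_2|$, we approximate $g(t_1+t_2)$ in $L^1(|\sigma_1|\otimes|\sigma_2|)$ by sums of products. This exhibits $\sigma'$ as a limit of sums of measures $\sigma_1'*\sigma_2'$ with $\sigma_j'\ll|\sigma_j|$. So $\mathfrak S$ is closed under convolution.
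\end{proof}

A \emph{$BV$-diagonalization} is a representation $P_1^{-1}\cH^{-1}=R\Lambda R^{-1}$ with $R,R^{-1}\in BV$ and a real matrix $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_m)$. With it we associate the travel times $\tau_j(\zeta):=\int_a^\zeta\Lambda_j$, the matrix measure
\begin{align*}
\mathrm{d}Q:=\mathrm{d}(R^{-1})\,R(\zeta-)-R^{-1}P_1^{-1}P_0R\d\zeta,
\end{align*}
and the \emph{delay measure} $\sum_{j,k}(\tau_j-\tau_k)_*|Q|$. We order the $\Lambda_j$ increasingly. Each of them then has constant sign, so that $\tau_j$ is bi-Lipschitz.

\begin{lm} \label{lm:diag}
If $\cH\in BV$ and the speeds are separated, then a $BV$-diagonalization exists. If, in addition, $\cH$ has no Cantor part, it can be chosen with delay measure in $\mathfrak N$.
\end{lm}

\begin{proof}
The matrix $P_1^{-1}\cH^{-1}$ is similar to a self-adjoint one, and its eigenvalues are the reciprocals of those of $P_1\cH$. Let $\cH_0$ be a one-sided limit of $\cH$ at some point, and let $R_0$ be an ordered eigenvector matrix of $P_1^{-1}\cH_0^{-1}$. Fix small discs around the distinct eigenvalues of the latter matrix. For $H$ near $\cH_0$, the corresponding Riesz projections $\Pi_k(H)$ of $P_1^{-1}H^{-1}$ are smooth in $H$. By separation, each disc contains just one eigenvalue when $H=\cH(\zeta)$. Hence
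\begin{align*}
R(\zeta):=\sum_k\Pi_k(\cH(\zeta))\,\Pi_k(\cH_0)R_0
\end{align*}
is an eigenvector matrix close to $R_0$ on a one-sided neighbourhood of the point.

By compactness, $[a,b]$ splits into finitely many intervals on which $R$ is defined in this way. In the interior of each, $|Q|\le C(|\mathrm{d}\cH|+\mathrm{d}\zeta)$, and every $\tau_j-\tau_k$ is either constant or bi-Lipschitz. Both assertions follow.
\end{proof}

Let $\Phi(s;\zeta,\eta)$ be the solution of
\begin{align*}
\partial_\zeta\Phi=P_1^{-1}(s\cH(\zeta)^{-1}-P_0)\Phi,\qquad\Phi(s;\eta,\eta)=1.
\end{align*}
The next lemma is our substitute in $L^p$ for the sideways energy estimate of~\cite{Sc}.

\begin{lm} \label{lm:side}
Suppose that a $BV$-diagonalization is given. Then there are $K,t_0>0$ with the following properties.
\begin{itemize}
\item[(i)] $\Phi(\cdot;\zeta,\eta)$ is the Laplace transform of a matrix measure $\bm\Phi_{\zeta\eta}$ of norm at most $K$ with support in $[-t_0,t_0]$. Moreover, $\bm\Phi_{\zeta\eta}^**P_1\bm\Phi_{\zeta\eta}=P_1\delta_0$.
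\item[(ii)] The entries of $\bm\Phi_{ba}$ lie in every L-algebra that contains the delay measure.
\item[(iii)] For $x\in L^\infty$, the integral $\int_a^\zeta\Phi(s;\zeta,\eta)P_1^{-1}x(\eta)\d\eta$ is the Laplace transform of a function $k_\zeta$ with support in $[-t_0,t_0]$, and $\norm{k_\zeta}_p\le K\norm{x}_p$ for all $p\in[1,\infty]$.
\end{itemize}
The constants depend only on $b-a$, $P_0$, $P_1$, and on upper bounds for $\Var(R)$ and the supremum norms of $\cH^{\pm1}$ and $R^{\pm1}$.
\end{lm}

\begin{proof}
Let $f'=P_1^{-1}(s\cH^{-1}-P_0)f+P_1^{-1}x$ on $[\eta,b]$. Put $E:=\operatorname{diag}(\e^{s\tau_j})$, $g:=E^{-1}R^{-1}f$ and $\mathrm{d}B:=E^{-1}\mathrm{d}Q\,E$. The product rule gives
\begin{align*}
g(\zeta)=g_0(\zeta)+\int_{(\eta,\zeta]}\mathrm{d}B(\xi)\,g(\xi-),\qquad g_0(\zeta):=g(\eta)+\int_\eta^\zeta E^{-1}R^{-1}P_1^{-1}x\d\xi,
\end{align*}
and iteration gives
\begin{align} \label{eq:dyson}
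g(\zeta)=g_0(\zeta)+\sum_{n\ge1}\ \int_{\eta<\xi_1<\dots<\xi_n\le\zeta}\mathrm{d}B(\xi_n)\cdots\mathrm{d}B(\xi_1)\,g_0(\xi_1).
\end{align}
We have $\mathrm{d}B_{jk}=\e^{-s(\tau_j-\tau_k)}\mathrm{d}Q_{jk}$, and the simplex has $|Q|^{\otimes n}$-measure at most $\norm{Q}^n/n!$. So the $n$-fold integral of $\mathrm{d}B$ is the Laplace transform of a measure of norm at most $(C\norm{Q})^n/n!$. This measure is absolutely continuous with respect to the $n$-th convolution power of the delay measure. Every exponential that occurs in $f=REg$ has the form $\exp(s\int\Lambda_{j(\xi)}(\xi)\d\xi)$, with the integral taken over a subinterval of $[a,b]$. This bounds the supports.

Taking $x=0$, we obtain~(ii) and the first part of~(i) for $\zeta\ge\eta$. Differentiation shows that $\Phi(-\bar s;\zeta,\eta)^*P_1\Phi(s;\zeta,\eta)=P_1$. This is the identity in~(i), and it also settles the case $\zeta<\eta$.

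For~(iii) take $\eta=a$ and $f(a)=0$. The substitution $t=\tau_j(\xi)$ shows that the $j$-th component of $g_0(\zeta)$ is the Laplace transform of a function of $L^p$-norm at most $C\norm{x}_p$. Now apply Minkowski's inequality in~\eqref{eq:dyson}.
\end{proof}

The last lemma of this section is the approximation argument of~\cite{Sc}.

\begin{lm} \label{lm:limit}
Let $\cH_n\to\cH$ almost everywhere, with $\cH_n^{\pm1}$ uniformly bounded and with $P_0,P_1,W$ fixed. If $\|\e^{A_nt}\|_p\le M\e^{\omega t}$ for all $n$ and $t \ge 0$, then $\|\e^{At}\|_p\le M\e^{\omega t}$ for all $t \ge 0$.
\end{lm}

\begin{proof}
The semigroups are uniformly bounded on $L^2$. For $x\in D(A)$ we have $x_n:=\cH_n^{-1}\cH x\in D(A_n)$, $x_n\to x$ and $A_nx_n=Ax$. By the Trotter--Kato theorem~\cite[Theorem~III.4.8]{EnNa}, $\e^{A_nt}\to\e^{At}$ strongly on $L^2$. The $L^p$-norm is lower semicontinuous on $L^2$, and the assertion follows.
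\end{proof}

\section{Stability results}

Throughout this section, $\cH\in BV$ and a $BV$-diagonalization is fixed. By Lemma~\ref{lm:diag} this covers all systems with $\cH \in BV$ and separated speeds. We put
\begin{align*}
\bm\Delta:=W_b\bm\Phi_{ba}+W_a\delta_0,\qquad\Delta(s):=W_b\Phi(s;b,a)+W_a .
\end{align*}
If $\Delta(s)$ is invertible, variation of constants shows that $s$ is in the resolvent set of $A$ and that
\begin{align} \label{eq:res}
\big(\cH(s-A)^{-1}x\big)(\zeta)=\Phi(s;\zeta,a)\Delta(s)^{-1}W_b\hat k_b(s)-\hat k_\zeta(s).
\end{align}
We first turn a bound for the semigroup into a lower bound for convolution with $\bm\Delta$.

\begin{lm} \label{lm:lower}
Let $p\in[1,\infty]$ and $\|\e^{At}\|_p\le M\e^{\omega't}$ for $t\ge0$. Let $I\subset(\omega',\infty)$ be compact. Then
\begin{align} \label{eq:lower}
\norm{\varphi}_p\le C\norm{\bm\Delta_\omega*\varphi}_p\qquad(\omega\in I,\ \varphi\in C_c^\infty(\R,\C^m)),
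\end{align}
where $C$ depends only on $M,\omega',I,W$ and the quantities listed in Lemma~\ref{lm:side}.
\end{lm}

\begin{proof}
Put $g:=\e^{\omega t}\varphi$. Using a right inverse of $W$, write $\bm\Delta*g=W_bg_b+W_ag_a$ with $g_a,g_b\in C_c^\infty$ and $|g_a|+|g_b|\le C|\bm\Delta*g|$. Define
\begin{align*}
f_0(\cdot,\zeta):=\bm\Phi_{\zeta a}*g,\qquad f_a(\cdot,\zeta):=\bm\Phi_{\zeta a}*g_a,\qquad f_b(\cdot,\zeta):=\bm\Phi_{\zeta b}*g_b .
\end{align*}
These functions have compact support in $t$. By Fourier inversion they are smooth in $t$ with values in $W^{1,\infty}$, and they solve $\cH^{-1}\partial_tf=P_1\partial_\zeta f+P_0f$. With $\theta(\zeta):=(\zeta-a)/(b-a)$, the function
\begin{align*}
x:=\cH^{-1}\big(f_0-\theta f_b-(1-\theta)f_a\big)
\end{align*}
takes values in $D(A)$ and solves $\dot x=Ax+\theta'P_1(f_b-f_a)$.

Write $[f]$ for the norm of $\e^{-\omega t}f$ in $L^p(\R\times[a,b])$. Lemma~\ref{lm:side} gives $[f_a]+[f_b]\le C\norm{\bm\Delta_\omega*\varphi}_p$. By Duhamel's formula and Young's inequality, the same bound holds for $[x]$, and hence for $[f_0]$. Since $g=\bm\Phi_{a\zeta}*f_0(\cdot,\zeta)$ for every $\zeta$, we also have $\norm{\varphi}_p\le C[f_0]$.
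\end{proof}

We can now characterize the growth bound in the supremum norm.

\begin{thm} \label{thm:crit}
Suppose that $\cH\in BV$ and that the speeds are separated. Then
\begin{align*}
\omega_2\le\omega_p\le\omega_1=\omega_\infty\qquad(p\in[1,\infty]).
\end{align*}
For $\omega>\omega_2$ one has $\inf_{\lambda\in\R}|\det\Delta(\omega+i\lambda)|>0$, and $\omega>\omega_\infty$ holds if and only if $\det\bm\Delta_\omega$ is invertible in $\fM$.
\end{thm}

\begin{proof}
In the first step, we show that $\omega_2\le\omega_p$. Let $\omega>\omega_p$. Insert $\varphi(t)=\e^{i\lambda t}\varphi_0(\eps t)v$ with a fixed scalar test function $\varphi_0\ne0$ into~\eqref{eq:lower}, and let $\eps\to0$. This gives
\begin{align} \label{eq:symbol}
|v|\le C|\Delta(\omega+i\lambda)v|\qquad(v\in\C^m,\ \lambda\in\R),
\end{align}
locally uniformly in $\omega>\omega_p$. By~\eqref{eq:res} and the contraction property, the resolvent of $A$ in $L^2$ is then bounded on $\Re s\ge\omega$. The Gearhart--Pr\"uss theorem~\cite[Theorem~V.1.11]{EnNa} yields $\omega_2\le\omega$. The case $p=2$ of~\eqref{eq:symbol} gives the lower bound for the determinant.
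\smallskip

In the second step, we show that $\bm\Delta_\omega$ is invertible if $\omega>\omega_1$. By~\eqref{eq:lower}, convolution with $\bm\Delta_\omega$ is injective on $L^1(\R,\C^m)$ and has closed range. As $\Delta(\omega+i\,\cdot)^{-1}$ is smooth, the range contains all functions with Fourier transform in $C_c^\infty$. So the operator is invertible. Its inverse is bounded on $L^1$ and commutes with translations, and is therefore convolution with a matrix measure.
\smallskip

In the third step, we suppose that $\omega>\omega_2$ and that $\det\bm\Delta_\omega$, and with it $\bm\Delta_\omega$, is invertible. We show that $\omega_\infty<\omega$. Let $x\in L^\infty$, and choose a jointly measurable representative of $\e^{-\omega t}\cH\e^{At}x$ as in~\cite[Lemma~2.1]{Sc}. It is integrable. For almost every $\zeta$, its Fourier transform in $t$ is given by~\eqref{eq:res} with $s=\omega+i\lambda$, first for rational $\lambda$ and then by continuity for all $\lambda$. Hence
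\begin{align} \label{eq:repr}
\e^{-\omega t}(\cH\e^{At}x)(\zeta)=\big((\bm\Phi_{\zeta a})_\omega*\bm\Delta_\omega^{-1}*W_b(k_b)_\omega-(k_\zeta)_\omega\big)(t)
\end{align}
for almost all $t>0$ and $\zeta$. By Lemma~\ref{lm:side}, $\|\e^{At}x\|_\infty\le C\e^{\omega t}\norm{x}_\infty$ for almost all $t$, and by continuity in $L^2$ for all $t$. The hypotheses of this step remain true if $\omega$ is slightly decreased. Thus $\omega_\infty<\omega$.
\smallskip

Together, the three steps give $\omega_\infty\le\omega_1$. The adjoint of $A$ in the energy space is again a dissipative operator of the form~\eqref{eq:phs}, with the same $\cH$ and with $-P_1,-P_0$ in place of $P_1,P_0$. Passing to it exchanges $\omega_1$ and $\omega_\infty$, so the two are equal. The second and third steps now give the asserted equivalence, and the Riesz--Thorin theorem gives $\omega_p\le\omega_1$.
\end{proof}

\begin{cor} \label{cor:sbv}
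Suppose that $\cH\in BV$ and that the speeds are separated.
\begin{itemize}
\item[(i)] If $\cH$ has no Cantor part, then $\omega_p=\omega_2$ for all $p\in[1,\infty]$. If also $\kappa>0$ in~\eqref{eq:diss}, the system is exponentially stable in every $L^p$.
\item[(ii)] If the delay measure is spectrally symmetric and $\kappa>0$, then $\omega_p<0$ for all $p\in[1,\infty]$.
\end{itemize}
\end{cor}

\begin{proof}
For $\kappa>0$ we have $\omega_2<0$ by~\cite[Theorem~3.5]{Sc}. In case~(i), Lemmas~\ref{lm:Lalg}--\ref{lm:side} give $\det\bm\Delta_\omega\in\mathfrak N$. The assertion follows from~\eqref{eq:WP} and Theorem~\ref{thm:crit}.

In case~(ii), let $\chi$ be a character and $\Psi:=\chi(\bm\Phi_{ba})\in\C^{m\times m}$. By Lemma~\ref{lm:side} and~\eqref{eq:herm} we have $\Psi^*P_1\Psi=P_1$, and in particular $\Psi$ is invertible. If $W_b\Psi v+W_av=0$, then~\eqref{eq:diss} forces $v=0$ or $\Psi v=0$, so $v=0$. Hence $\chi(\det\bm\Delta)\ne0$ for all $\chi$, and Theorem~\ref{thm:crit} applies with $\omega=0$.
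\end{proof}

\section{Sharp results for the vibrating string}

We now consider the string
\begin{align*}
\rho\,\partial_tv=\partial_\zeta F,\qquad T^{-1}\partial_tF=\partial_\zeta v,\qquad v(a)=0,\qquad F(b)=-\mu v(b)
\end{align*}
with velocity $v$ and force $F$, where $\mu>0$ and $\rho,T\in BV$ are uniformly positive. It is of the form~\eqref{eq:phs} with $\cH x=(v,F)$, separated speeds and $\kappa>0$. Its adjoint is conjugate to it under $v\mapsto-v$, so $\omega_p=\omega_{p'}$ for dual exponents.

We use the travel time $\int_a^\zeta\sqrt{\rho/T}$ as the space variable. This bi-Lipschitz substitution changes neither the $\omega_p$ nor $\Var(\log Z)$. From now on, therefore, $[a,b]=[0,\ell]$ and $\rho=T=Z$. Put
\begin{align*}
u_\pm:=Z^{-1/2}F\mp Z^{1/2}v,\qquad q:=-\tfrac12\,\mathrm{d}\log Z,
\end{align*}
so that $\norm{q}=\frac12\Var(\log Z)$. These coordinates define a $BV$-diagonalization with $\Lambda=\operatorname{diag}(-1,1)$ and $|Q|\le C|q|$. For continuous $Z$ the equations become
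\begin{align} \label{eq:riemann}
\partial_\zeta u_\pm=\mp\partial_tu_\pm+q\,u_\mp,\qquad u_+(0)=u_-(0),\qquad u_-(\ell)=r\,u_+(\ell).
\end{align}
Across an atom of $q$ of size $\eps$, the value $u_\pm$ changes to $u_\pm\cosh\eps+u_\mp\sinh\eps$.

Replace $\partial_t$ by $s$, solve from $u_\pm(0)=1$, and put
\begin{align*}
U_\pm(s):=\e^{\pm s\ell}u_\pm(\ell),\qquad\Gamma(s):=U_-(s)-r\e^{-2s\ell}U_+(s).
\end{align*}
We denote the corresponding measures by $\bm U_\pm$ and $\bm\Gamma$. With $\Phi=\Phi(s;\ell,0)$ we have
\begin{align} \label{eq:Gamma}
\Delta(s)=\begin{pmatrix}1&0\\ \Phi_{21}+\mu\Phi_{11}&\Phi_{22}+\mu\Phi_{12}\end{pmatrix},\qquad\det\Delta(s)=\frac{\mu+Z(\ell)}{2\sqrt{Z(0)Z(\ell)}}\,\e^{s\ell}\,\Gamma(s).
\end{align}
So $\bm\Gamma$ may replace $\det\bm\Delta$ in Theorem~\ref{thm:crit}. It may also replace $\bm\Delta$ in Lemma~\ref{lm:lower}, as one sees by inserting $(0,\varphi)$ with scalar $\varphi$. For continuous $Z$, iteration gives
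\begin{align} \label{eq:U}
U_\pm(s)=1+\sum_{n\ge1}\int_{\xi_1<\dots<\xi_n}\e^{\pm2s(\xi_n-\xi_{n-1}+\dots+(-1)^{n-1}\xi_1)}\d q(\xi_1)\cdots\mathrm{d}q(\xi_n).
\end{align}

Our first result is a converse to Corollary~\ref{cor:sbv}~(ii).

\begin{thm} \label{thm:iff}
For a finite positive measure $\nu$ on $(0,\ell)$, the following are equivalent.
\begin{itemize}
\item[(i)] $\omega_\infty<0$ for every gain $\mu>0$ and every impedance $Z\in BV$ with $\mathrm{d}Z\ll\nu$.
\item[(ii)] $\nu$ is spectrally symmetric.
\end{itemize}
\end{thm}

\begin{proof}
Dilations and the reflection are automorphisms of $\fM$ that preserve $\mathfrak S$. The delay measure consists of a point mass and the images of $|Q|$ under $\zeta\mapsto\pm2\zeta$. So~(ii) implies~(i) by Corollary~\ref{cor:sbv}.

Suppose that $\nu\notin\mathfrak S$. Discrete measures lie in $\mathfrak S$, so we may assume that $\nu$ is continuous. Each character $\chi$ determines $z,w\in L^\infty(\nu)$ by
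\begin{align*}
\chi\big((-2\zeta)_*(g\nu)\big)=\int gz\d\nu,\qquad\chi\big((2\zeta)_*(g\nu)\big)=\int gw\d\nu\qquad(g\in L^1(\nu)).
\end{align*}
By~\eqref{eq:herm} we can choose $\chi$ with $z\ne\bar w$. For real $\lambda$, the character $\chi_\lambda(\sigma):=\chi(\e^{-i\lambda t}\sigma)$ has
\begin{align*}
z_\lambda=\e^{2i\lambda\zeta}z,\qquad w_\lambda=\e^{-2i\lambda\zeta}w,\qquad\chi_\lambda(\delta_{2\ell})=\e^{-2i\lambda\ell}\chi(\delta_{2\ell}).
\end{align*}
We may thus assume that $\chi(\delta_{2\ell})=1$. Since $\e^{i\pi\zeta/\ell}$ is not real on $(0,\ell)$, the function $\Re(z_\lambda-w_\lambda)=\Re(\e^{2i\lambda\zeta}(z-\bar w))$ is non-zero for $\lambda=0$ or for $\lambda=\pi/(2\ell)$. After one more replacement of $\chi$, we therefore have $\chi(\delta_{2\ell})=\pm1$ and $g:=\Re(z-w)\ne0$.

Take $q:=\eps g\nu$. By~\eqref{eq:U},
\begin{align*}
\varrho(\lambda):=\frac{\chi_\lambda(\bm U_-)}{\chi_\lambda(\delta_{2\ell}*\bm U_+)}=\pm\e^{2i\lambda\ell}\Big(1-\eps\int g\,(z_\lambda-w_\lambda)\d\nu+O(\eps^2)\Big)
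\end{align*}
uniformly in $\lambda$. Choose first $\lambda_1>0$ and then $\eps>0$ small. The continuous function $\varrho$ then satisfies $|\varrho|<1$ on $[-\lambda_1,\lambda_1]$, and its imaginary part has opposite signs at the two endpoints. So $\varrho(\lambda)\in(-1,1)$ for some $\lambda$. Choose $\mu$ such that $r=\varrho(\lambda)$. Then $\chi_\lambda(\bm\Gamma)=0$, and Theorem~\ref{thm:crit} gives $\omega_\infty\ge0$.
\end{proof}

To obtain rates, and to treat all $p$, we need two preparatory lemmas. The first gives two dual descriptions of the function $G_p$ defined by~\eqref{eq:h}. One leads to a Lyapunov functional and the other to growing waves.

Call a real unit vector $\psi\in\ell^p(\Z)$, $p<\infty$, \emph{admissible} if it has no zeros and the ratios $\psi(k\pm1)/\psi(k)$ are bounded. We denote the means of these ratios under the probability distribution $|\psi|^p$ by
\begin{align*}
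z(\psi):=\sum_k|\psi(k)|^p\,\frac{\psi(k+1)}{\psi(k)},\qquad w(\psi):=\sum_k|\psi(k)|^p\,\frac{\psi(k-1)}{\psi(k)}.
\end{align*}
Both lie in $[-1,1]$ by H\"older's inequality.

\begin{lm} \label{lm:G}
\begin{itemize}
\item[(i)] $G_p$ is Lipschitz continuous with values in $[0,1]$, and it is positive if $p\ne2$. One has $G_1=G_\infty=1$ and $G_2(\vartheta)=|\cos2\vartheta|$.
\item[(ii)] There are Borel functions $c_\pm\ge0$ with $c_++c_-=G_p$ and $h_\vartheta(x)\le c_+(\vartheta)+c_-(\vartheta)x$ for all $x>0$.
\item[(iii)] For $p<\infty$ there is a set $\mathcal R_p=-\mathcal R_p$ of pairs $(z(\psi),w(\psi))$ with admissible $\psi$ such that
\begin{align*}
G_p(\vartheta)=\sup_{(z,w)\in\mathcal R_p}\big(z\cos^2\vartheta-w\sin^2\vartheta\big).
\end{align*}
\end{itemize}
\end{lm}

\begin{proof}
The inequality $x^\alpha\le1-\alpha+\alpha x$ for $\alpha\in[0,1]$ provides an affine majorant of $h_\vartheta$ with value $1$ at $x=1$. So $G_p\le1$. For $p\in\{1,\infty\}$ this is the least concave majorant, as the behaviour at $0$ and $\infty$ shows. For $p=2$ the function $h_\vartheta$ is itself concave. For $p\ne2$ it is not identically zero, so its concave majorant is positive on $(0,\infty)$.

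For~(ii), take the right tangent of the least concave majorant at $1$. Its coefficients are non-negative because $h_\vartheta\ge0$. They are Borel in $\vartheta$ because the majorant, being the supremum over all chords, is lower semicontinuous in $\vartheta$.

For~(iii), the description by chords says that $G_p(\vartheta)$ is the supremum of $\mathbb E\,h_\vartheta(X)$ over random variables $X$ with mean $1$ and two values $0<x_1<1<x_2$. Given $x_1,x_2$ and two signs $\iota_1,\iota_2$, define an admissible $\psi$ by
\begin{align*}
\frac{\psi(k+1)}{\psi(k)}=\iota(k)X(k)^{1/p},\qquad(\iota(k),X(k)):=\begin{cases}(\iota_1,x_1),&k\ge0,\\ (\iota_2,x_2),&k<0.\end{cases}
\end{align*}
Under $|\psi|^p$, the variable $X$ has mean $\sum_k|\psi(k+1)|^p=1$, so it has the required distribution. Moreover, $z(\psi)=\mathbb E\,\iota X^{1/p}$ and, after a shift of the index, $w(\psi)=\mathbb E\,\iota X^{1-1/p}$. Optimizing over the signs and over $x_1,x_2$ proves~(iii). Lipschitz continuity follows from~(iii).
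\end{proof}

Let $\vartheta_*:=\operatorname{arccot}|r|\in(\pi/4,\pi/2]$, and let $\vartheta_\omega$ be the solution of
\begin{align} \label{eq:angle}
\mathrm{d}\vartheta=G_p(\vartheta)\d|q|-\omega\sin(2\vartheta)\d\zeta,\qquad\vartheta(0)=\pi/4.
\end{align}
At an atom of $|q|$, the angle follows the flow of $G_p$ for a time equal to the mass of the atom. Precisely, let $\zeta(\xi)$, $0\le\xi\le\Xi:=\ell+\norm{q}$, be the $1$-Lipschitz generalized inverse of $\zeta\mapsto\zeta+|q|((0,\zeta])$. Then~\eqref{eq:angle} stands for
\begin{align} \label{eq:angle2}
\dot\vartheta=(1-\dot\zeta)\,G_p(\vartheta)-\omega\,\dot\zeta\sin2\vartheta\qquad\text{on }[0,\Xi],
\end{align}
and $\vartheta_\omega(\ell)$ denotes the final value. We define
\begin{align*}
\Omega_p:=\inf\{\omega\in\R:\vartheta_\omega(\ell)<\vartheta_*\}\in[-\infty,\infty].
\end{align*}

\begin{lm} \label{lm:angle}
For every $\omega\in\R$, the number $\vartheta_\omega(\ell)-\vartheta_*$ has the same sign as $\Omega_p-\omega$. If $\omega>\Omega_p$, then $0<\vartheta_\omega<\pi/2$ throughout. If $Z$ is continuous, then $\Omega_p<\infty$.
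\end{lm}

\begin{proof}
Since $G_p\ge0$, the constants $0$ and $\pi/2$ are subsolutions of~\eqref{eq:angle2}. So $\vartheta_\omega$ stays positive, and each of the inequalities $\vartheta_\omega\ge\pi/2$ and $\vartheta_\omega>\pi/2$ persists once it holds.

Suppose that $\vartheta_\omega(\ell)\le\vartheta_*$ and $\omega'>\omega$. Then $\sin2\vartheta_\omega\ge0$ throughout, and $d:=\vartheta_\omega-\vartheta_{\omega'}$ solves $\dot d=\beta d+(\omega'-\omega)\dot\zeta\sin2\vartheta_\omega$ with a bounded function $\beta$. The last term is non-negative and does not vanish identically near $\xi=0$. Hence $\vartheta_{\omega'}(\ell)<\vartheta_\omega(\ell)$. Together with continuity in $\omega$, this proves the first two assertions.

Let $Z$ be continuous, $\omega>0$ and $0<\gamma<\vartheta_*-\pi/4$. If $\vartheta_\omega$ reaches $\pi/4+\gamma$, it crosses $[\pi/4,\pi/4+\gamma]$ upwards on some interval $I \subset [0,\ell]$. Then $\gamma\le|q|(I)-\omega\cos(2\gamma)|I|$. As $|q|$ has no atoms, this is impossible for large $\omega$.
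\end{proof}

We come to the main theorem. For $Z_0,Z_\ell>0$ and $V\ge|\log(Z_\ell/Z_0)|$, let $\mathcal Z$ be the set of continuous functions $Z:[0,\ell]\to(0,\infty)$ with
\begin{align*}
Z(0)=Z_0,\qquad Z(\ell)=Z_\ell,\qquad\Var(\log Z)\le V .
\end{align*}
It is complete in the uniform metric. For $V=|\log(Z_\ell/Z_0)|$ it consists of the continuous monotone functions with the given end values.

\begin{thm} \label{thm:main}
Fix $\ell>0$ and a gain $\mu>0$.
\begin{itemize}
\item[(i)] Every string with impedance of bounded variation satisfies $\omega_p\le\Omega_p$ for all $p\in[1,\infty]$.
\item[(ii)] Each space $\mathcal Z$ contains a dense $G_\delta$ set of impedances for which $\omega_p=\Omega_p$ for all $p\in[1,\infty]$.
\end{itemize}
\end{thm}

\begin{proof}
We prove~(i) in two steps and~(ii) in three more.
\smallskip

In the first step, we prove~(i) for Lipschitz continuous $Z$, with control of the constant. Here $q$ is a bounded function. Let $\omega>\Omega_p$, $\vartheta:=\vartheta_\omega$, and at first $1<p<\infty$. Define weights $b_\pm$ by
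\begin{align*}
(\log b_\pm)'=\pm\Big(\omega-\frac{|q|\,c_\pm(\vartheta)}{\sin\vartheta\cos\vartheta}\Big),\qquad b_\pm(0)=1 .
\end{align*}
By~\eqref{eq:angle} we have $b_-/b_+=\tan\vartheta$. For a classical solution put $m_\pm:=|b_\pm u_\pm|^p$ and $L:=\int_0^\ell(m_++m_-)\d\zeta$. From~\eqref{eq:riemann} we obtain
\begin{align*}
\dot L=\big[m_--m_+\big]_0^\ell&+p\int_0^\ell\big((\log b_+)'m_+-(\log b_-)'m_-\big)\d\zeta\\
&+p\int_0^\ell q\,\Re(u_+\bar u_-)\big(b_+^p|u_+|^{p-2}-b_-^p|u_-|^{p-2}\big)\d\zeta,
\end{align*}
where the last integrand is zero if $u_+u_-=0$. The boundary term vanishes at $0$. At $\ell$ it equals $(|r\tan\vartheta(\ell)|^p-1)m_+\le0$. By Lemma~\ref{lm:G}~(ii), the last integrand is at most
\begin{align*}
\frac{|q|}{\sin\vartheta\cos\vartheta}\,m_+\,h_\vartheta\Big(\frac{m_-}{m_+}\Big)\le\frac{|q|}{\sin\vartheta\cos\vartheta}\,(c_+m_++c_-m_-).
\end{align*}
Hence $\dot L\le p\omega L$. Approximating the initial state in $L^p\cap L^2$ by elements of $D(A)$, we find $\|\e^{At}\|_p\le M\e^{\omega t}$. The constant $M$ depends only on $|\omega|\ell$, $\norm{q}$, the bounds of $Z$ and a lower bound for $\sin\vartheta\cos\vartheta$.

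If $p\in\{1,\infty\}$, we keep $\vartheta$ and carry out the same computation with an arbitrary exponent $\tilde p\in(1,\infty)$. We enlarge the function $c_+$ that belongs to $\tilde p$ so that $c_++c_-=1=G_p$. The constant does not depend on $\tilde p$, and we let $\tilde p\to p$.
\smallskip

In the second step, we pass to general $Z \in BV$. Regard $\log Z$ as a function of $\xi$, interpolated affinely on the intervals that correspond to jumps. This gives a Lipschitz function $\tilde Z$ on $[0,\Xi]$ with $\frac12|\partial_\xi\log\tilde Z|=1-\dot\zeta$. Put
\begin{align*}
\zeta_n(\xi):=\Big(1-\frac1n\Big)\zeta(\xi)+\frac{\ell\xi}{n\Xi},\qquad Z_n:=\tilde Z\circ\zeta_n^{-1}.
\end{align*}
The $Z_n$ are Lipschitz continuous, have the same end values and the same $\norm{q}$ as $Z$, and converge to $Z$ at its points of continuity. Their angle equation is~\eqref{eq:angle2} with $\dot\zeta_n$ in place of $\dot\zeta$ in the last term. So their angles converge uniformly in $\xi$ to $\vartheta_\omega$. If $\omega>\Omega_p(Z)$, the first step therefore applies to $Z_n$ for large $n$, with one constant $M$. Lemma~\ref{lm:limit} completes the proof of~(i).
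\smallskip

For the next two steps, fix $p<\infty$, a continuous $Z$, and real numbers $\underline\omega<\Omega_p(Z)<\overline\omega$. Divide $[0,\ell]$ into $N$ intervals $I_j=[\zeta_{j-1},\zeta_j]$ of equal length. Choose $y_j$ in the interior of $I_j$ such that $y_0:=-\ell,y_1,\dots,y_N$ are rationally independent. Let $Z^N$ be the step function that jumps from $Z(\zeta_{j-1})$ to $Z(\zeta_j)$ at $y_j$, and let $\bm\Gamma^N$ belong to $Z^N$. We will find $s_N\in[\underline\omega,\overline\omega]$ and $\varphi_N\in C_c^\infty(\R)$ with
\begin{align} \label{eq:goal}
\norm{\varphi_N}_p=1,\qquad\norm{\bm\Gamma^N_{s_N}*\varphi_N}_p\longrightarrow0.
\end{align}
Put $\eps_j:=q(I_j)$ and $\eta_j:=|q|(I_j)+\ell/N$. As $Z$ is continuous,
\begin{align} \label{eq:mesh}
\sum_j\eta_j=\Xi,\qquad\sum_j\eta_j^2\longrightarrow0,\qquad\sum_j|\eps_j|\longrightarrow\norm{q}.
\end{align}
For parameters $z_0$ and $(z_j,w_j)_{j=1}^N$, let the vector $(u_+,u_-)$ start at $(1,1)$, solve $u_\pm'=\mp\omega u_\pm$ between the points $y_j$, and be multiplied at $y_j$ by
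\begin{align*}
\begin{pmatrix}\cosh\eps_j&z_j\sinh\eps_j\\ w_j\sinh\eps_j&\cosh\eps_j\end{pmatrix}.
\end{align*}
Put $\mathcal P_\omega:=u_-(\ell)-rz_0u_+(\ell)$. This polynomial is affine in $z_0$ and in each pair $(z_j,w_j)$. Conjugation with $\operatorname{diag}(\e^{i\lambda\zeta},\e^{-i\lambda\zeta})$ shows that
\begin{align} \label{eq:P}
\Gamma^N(\omega+i\lambda)=\e^{-\omega\ell}\,\mathcal P_\omega\qquad\text{if}\quad z_j=\e^{2i\lambda y_j},\quad w_j=\e^{-2i\lambda y_j}.
\end{align}

In the third step, we find a zero of $\mathcal P_\omega$ with $(z_j,w_j)\in\mathcal R_p$. For such parameters, write $(u_+,u_-)(\zeta_j)$ as a positive multiple of $(\sin\alpha_j,\cos\alpha_j)$, with $\alpha_0=\pi/4$ and small increments. For large $N$, these angles depend continuously on $\omega\in[\underline\omega,\overline\omega]$ and satisfy
\begin{align*}
\alpha_j=\alpha_{j-1}+\eps_j\big(z_j\cos^2\alpha_{j-1}-w_j\sin^2\alpha_{j-1}\big)-\frac{\omega\ell}{N}\sin2\alpha_{j-1}+O(\eta_j^2).
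\end{align*}
We compare this with the maps
\begin{align*}
\Theta_j(\alpha):=\alpha+|\eps_j|G_p(\alpha)-\frac{\omega\ell}{N}\sin2\alpha .
\end{align*}
For large $N$ they are increasing, with Lipschitz constants at most $1+C\eta_j$. By~\eqref{eq:angle} and~\eqref{eq:mesh},
\begin{align*}
\sum_j\big|\vartheta_\omega(\zeta_j)-\Theta_j(\vartheta_\omega(\zeta_{j-1}))\big|\longrightarrow0 .
\end{align*}
By Lemma~\ref{lm:G}~(iii), every choice of the pairs gives $\alpha_j\le\Theta_j(\alpha_{j-1})+C\eta_j^2$. The discrete Gronwall inequality and Lemma~\ref{lm:angle} thus show that
\begin{align*}
\alpha_N\le\vartheta_{\overline\omega}(\ell)+o(1)<\vartheta_*\qquad\text{for }\omega=\overline\omega\text{ and large }N.
\end{align*}
Given $\gamma>0$, choose a finite set $\mathcal R=-\mathcal R\subset\mathcal R_p$ on which the supremum in Lemma~\ref{lm:G}~(iii) is attained up to $\gamma$ for all $\vartheta$. For $\omega=\underline\omega$, select the pairs $(z_j,w_j)\in\mathcal R$ successively so that $\alpha_j\ge\Theta_j(\alpha_{j-1})-\gamma|\eps_j|-C\eta_j^2$. Then
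\begin{align*}
\alpha_N\ge\vartheta_{\underline\omega}(\ell)-C\gamma-o(1)>\vartheta_*\qquad\text{for }\omega=\underline\omega,
\end{align*}
once $\gamma$ is fixed small enough and $N$ is large. Keep these pairs and vary $\omega$. There is an $s_N\in[\underline\omega,\overline\omega]$ at which $\alpha_N=\vartheta_*$. Choosing $z_0=\pm1$ with $rz_0=|r|$, we obtain
\begin{align} \label{eq:zero}
\mathcal P_{s_N}\big(z_0,(z_j,w_j)_j\big)=0 .
\end{align}

In the fourth step, we turn this zero into the functions in~\eqref{eq:goal} by a law of large numbers. For $j\ge1$, let $\psi_j$ be an admissible sequence that realizes $(z_j,w_j)$. These sequences come from a finite family which does not depend on $N$. Let $\psi_0(k)$ be a normalized multiple of $z_0^k\e^{-|k|/N}$. Put
\begin{align*}
\psi(k):=\prod_{j=0}^N\psi_j(k_j),\qquad X_j^\pm(k):=\frac{\psi_j(k_j\pm1)}{\psi_j(k_j)}\qquad(k\in\Z^{N+1}).
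\end{align*}
Under the probability distribution $|\psi|^p$, the pairs $(X_j^+,X_j^-)$ are independent and uniformly bounded. For $j \ge 1$ their means are $(z_j,w_j)$, and $X_0^+=z_0+O(1/N)$.

Let $S_j$ be the shift on $\ell^p(\Z^{N+1})$ that replaces $k_j$ by $k_j+1$. Let $\mathcal P(S)$ be the operator obtained from $\mathcal P_{s_N}$ by substituting $S_j$ for $z_j$ and $S_j^{-1}$ for $w_j$. No monomial contains an index $j$ twice. Therefore
\begin{align*}
\mathcal P(S)\psi=\mathcal P_{s_N}\big(X_0^+,(X_j^+,X_j^-)_j\big)\,\psi=\big(Y+O(1/N)\big)\,\psi,
\end{align*}
where $Y:=\mathcal P_{s_N}(z_0,(X_j^+,X_j^-)_j)$. By independence and~\eqref{eq:zero}, $Y$ has mean zero. The matrix factor that belongs to $I_j$ has norm at most $\e^{C\eta_j}$. So $|Y|\le C$, and a change of $k_j$ changes $Y$ by at most $C|\eps_j|$. Orthogonality of martingale differences gives $\mathbb E\,Y^2\le C\sum_j\eps_j^2\to0$. Hence $\mathbb E|Y|^p\to0$, that is,
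\begin{align*}
\norm{\psi}_{\ell^p}=1,\qquad\norm{\mathcal P(S)\psi}_{\ell^p}\longrightarrow0 .
\end{align*}
By approximation, we may replace $\psi$ here by a finitely supported unit vector.

The numbers $t_k:=2\sum_jk_jy_j$ are distinct. Put $\varphi_N(t):=\sum_k\psi(k)\varphi(t-t_k)$, where $\varphi\in C_c^\infty$ has $\norm{\varphi}_p=1$ and so small a support that the finitely many translates occurring in $\varphi_N$ and in $\bm\Gamma^N_{s_N}*\varphi_N$ do not overlap. The substitution $t\mapsto t+2y_j$ acts on the coefficients as $S_j$. So $\norm{\varphi_N}_p=1$ and, by~\eqref{eq:P},
\begin{align*}
\norm{\bm\Gamma^N_{s_N}*\varphi_N}_p=\e^{-s_N\ell}\norm{\mathcal P(S)\psi}_{\ell^p}.
\end{align*}
This proves~\eqref{eq:goal}.
\smallskip

In the fifth step, we apply Baire's theorem. For $M\in\N$, rational $\omega'$, and a closed, possibly degenerate, interval $J\subset[1,\infty)$ with rational endpoints, put
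\begin{align*}
\mathcal F_{M,\omega',J}:=\big\{Z\in\mathcal Z:\ \|\e^{At}\|_p\le M\e^{\omega't}\text{ for all }t\ge0\text{ and }p\in J\big\}.
\end{align*}
These countably many sets are closed by Lemma~\ref{lm:limit}. The complement of the union of their boundaries is therefore a dense $G_\delta$. Let $Z$ belong to it, and suppose that $\omega_p<\omega'<\Omega_p$ for some $p<\infty$ and some rational $\omega'$.

By~(i) and Lemma~\ref{lm:angle} we have $\omega_1=\omega_\infty<\infty$. By interpolation, $Z$ thus lies in some $\mathcal F=\mathcal F_{M,\omega',J}$ with $p\in J$; for $p=1$ take $J=\{1\}$. By the choice of $Z$, it lies in the interior of $\mathcal F$. Replacing the jumps of $Z^N$ by steep monotone ramps gives elements of $\mathcal Z$, which for large $N$ are uniformly close to $Z$ and hence in $\mathcal F$. By Lemma~\ref{lm:limit}, the bound $M\e^{\omega't}$ holds for $Z^N$ as well.

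Choose $\omega'<\underline\omega<\Omega_p<\overline\omega$. The bounds and variations of the $Z^N$ are uniformly controlled, so Lemma~\ref{lm:lower} with $I=[\underline\omega,\overline\omega]$ holds for all large $N$ with one constant. This contradicts~\eqref{eq:goal}. Hence $\omega_p=\Omega_p$ for $p<\infty$. Finally, $\omega_\infty=\omega_1=\Omega_1=\Omega_\infty$.
\end{proof}

The threshold announced in the introduction is now easy to read off.

\begin{cor} \label{cor:threshold}
Let $p\in[1,\infty]$, and let $V_p(r)$ be given by~\eqref{eq:Vp}.
\begin{itemize}
\item[(i)] If $\Var(\log Z)<V_p(r)$, then $\omega_p<0$.
\item[(ii)] If $|\log(Z_\ell/Z_0)|>V_p(r)$, then $\omega_2<0<\omega_p$ for a dense $G_\delta$ set of continuous monotone impedances with end values $Z_0,Z_\ell$. If $|\log(Z_\ell/Z_0)|=V_p(r)$, then $\omega_p=0$ on such a set.
\item[(iii)] $V_p(r)$ is finite if and only if $p\ne2$, and $V_1(r)=V_\infty(r)$ is given by~\eqref{eq:Vinf}.
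\end{itemize}
\end{cor}

\begin{proof}
For $\omega=0$, equation~\eqref{eq:angle} is the flow of $G_p$ over the time $\frac12\Var(\log Z)$. By Lemma~\ref{lm:angle}, $\Omega_p$ therefore has the same sign as $\Var(\log Z)-V_p(r)$. So~(i) and~(ii) follow from Theorem~\ref{thm:main}, and~(iii) follows from Lemma~\ref{lm:G}~(i).
\end{proof}

For the design of the feedback, this means that the gain can no longer be chosen freely, as it can in the energy norm. The threshold $V_\infty$ is largest for the matched gain $\mu=Z(\ell)$ and tends to zero as $\mu\to0$ or $\mu\to\infty$. If $0<\omega<\omega_\infty$, the uniform boundedness principle provides a bounded initial state for which $\e^{-\omega t}\norm{x(t)}_\infty$ is unbounded, while the energy decays exponentially. All examples can be realized with $T\equiv1$, as in~\cite{CoZu}, by taking $\int_0^\zeta Z^{-1}$ as the space variable and $\rho=Z^2$.

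\section{Some applications}

We close with an explicit unstable string, a consequence for input-output stability, and a layered beam.

\begin{ex} \label{ex:cantor}
Let $\mathfrak m$ be the middle-third Cantor measure on $[0,1]$, and let $\mathfrak c$ be its distribution function. For irrational $y>0$, $\ell>y+1$ and $V>0$, take
\begin{align*}
Z(\zeta):=\e^{-V\mathfrak c(\zeta-y)},\qquad\mu:=Z(\ell).
\end{align*}
We claim that
\begin{align} \label{eq:cantor}
\omega_1=\omega_\infty=\Omega_\infty\qquad\text{and}\qquad\omega_p=\omega_2<0\quad(1<p<\infty).
\end{align}
In particular, $\omega_\infty>0$ if and only if $V>\pi/2$. Here $r=0$, $\Gamma=U_-$ and $q\ge0$.

We begin with a classical argument for the mutual singularity of convolution powers (compare~\cite{GrMc}). Let $X_1,X_2,\dots$ be independent with distribution $\mathfrak m$. For $j,k\ge0$, let $\nu_{jk}$ be the distribution of
\begin{align*}
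2(k-j)y+2Y_{jk},\qquad Y_{jk}:=X_1+\dots+X_k-X_{k+1}-\dots-X_{k+j}.
\end{align*}
Put $e_n(t):=\exp(\pi i3^nt)$. The variable $e_n(2Y_{jk})$ is independent of the first $n$ ternary digits of the $X_l$. Its mean is $\beta^{j+k}$, where $\beta:=-\prod_{l\ge1}\cos(2\pi3^{-l})$ satisfies $0<|\beta|<1$. Approximating densities by functions of finitely many digits, we see that
\begin{align*}
\int e_n\d\sigma-e_n(2y)^{k-j}\beta^{j+k}\longrightarrow0\qquad(n\to\infty)
\end{align*}
for every probability measure $\sigma\ll\nu_{jk}$. If also $\sigma\ll\nu_{j'k'}$, then $j+k=j'+k'$ and $\operatorname{dist}(3^n d\, y,\Z)\to0$, where $d:=(k-j)-(k'-j')$. A small distance triples from $n$ to $n+1$, so it must eventually be zero. As $y$ is irrational, $d=0$. Thus the $\nu_{jk}$ are mutually singular.

Consequently, the $\ell^1$-sum $\mathfrak B$ of the spaces $L^1(\nu_{jk})$ is a closed unital subalgebra of $\fM$, and
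\begin{align*}
\chi\Big(\sum_{j,k}\sigma_{jk}\Big):=\sum_{j,k}(-1)^k\sigma_{jk}(\R)\qquad(\sigma_{jk}\ll\nu_{jk})
\end{align*}
is a character of $\mathfrak B$. By~\eqref{eq:U} we have $\bm\Gamma_\omega\in\mathfrak B$, and $\bm\Gamma-\delta_0$ is concentrated on $(0,\infty)$. So $\bm\Gamma_\omega$ tends to $\delta_0$ as $\omega\to\infty$ and is invertible in $\mathfrak B$ for large $\omega$. By Theorem~\ref{thm:crit}, it is invertible in $\fM$ for all $\omega>\omega_\infty$. The set of those $\omega$ for which the inverse lies in $\mathfrak B$ is open and closed in $(\omega_\infty,\infty)$. Hence $\chi(\bm\Gamma_\omega)\ne0$ on this whole interval.

By~\eqref{eq:U} again, $\chi(\bm\Gamma_\omega)=\e^{-\omega\ell}u_-(\ell)$, where
\begin{align*}
\mathrm{d}u_+=-\omega u_+\d\zeta+u_-\d q,\qquad\mathrm{d}u_-=\omega u_-\d\zeta-u_+\d q,\qquad u_\pm(0)=1.
\end{align*}
This vector is a positive multiple of $(\sin\vartheta_\omega,\cos\vartheta_\omega)$, where $\vartheta_\omega$ solves~\eqref{eq:angle} with $G_\infty=1$. So $\vartheta_\omega(\ell)\ne\pi/2$ for $\omega>\omega_\infty$, and Lemma~\ref{lm:angle} gives $\Omega_\infty\le\omega_\infty$. Together with Theorem~\ref{thm:main}~(i), this proves the first part of~\eqref{eq:cantor}.

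For the second part we may assume $2<p<\infty$. We use that $\mathfrak m$ improves integrability, an idea familiar from the spectral theory of such measures~\cite{GrHaRi}. By Oberlin's theorem~\cite{Ob} and duality, convolution with $\mathfrak m$ is bounded from $L^2$ to $L^{2\gamma}$ on the circle for some $\gamma>1$. Decomposition into unit intervals gives the same on $\R$. By interpolation with $L^\infty$, it is bounded from $L^{\tilde p}$ to $L^{\gamma\tilde p}$ for all $\tilde p\ge2$.

Let $\omega>\omega_2$ and $\bm B:=\delta_0-\bm\Gamma_\omega$. Dropping the constraint on $\xi_n$ in~\eqref{eq:U}, we find $|\bm B|\le\nu_{01}*\sigma$ with a finite positive measure $\sigma$. So $\bm B^{*n}$ maps $L^2$ boundedly to $L^p$ for large $n$. By Theorem~\ref{thm:crit}, convolution with $\bm\Gamma_\omega$ has a bounded inverse on $L^2$. The operator identity
\begin{align*}
\bm\Gamma_\omega^{-1}=\delta_0+\bm B+\dots+\bm B^{*(n-1)}+\bm B^{*n}\,\bm\Gamma_\omega^{-1}
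\end{align*}
shows that this inverse is bounded from $L^2\cap L^p$ to $L^p$. Formula~\eqref{eq:repr} remains valid with $\bm\Delta_\omega^{-1}$ read as an operator on $L^2$. With~\eqref{eq:Gamma} and Lemma~\ref{lm:side} it yields
\begin{align*}
\int_0^\infty\e^{-p\omega t}\|\e^{At}x\|_p^p\d t\le C\norm{x}_p^p\qquad(x\in L^\infty).
\end{align*}
Since $\omega_p\le\omega_\infty<\infty$, we also have $\|\e^{At}x\|_p\le C\|\e^{At'}x\|_p$ for $0\le t-t'\le1$. Averaging over $t'$ gives $\omega_p\le\omega$, which completes the proof of~\eqref{eq:cantor}.~$\blacktriangleleft$
\end{ex}

\begin{ex}
Let an external force $u$ act on the damped end of a string with $Z\in BV$, so that $F(\ell)=-\mu v(\ell)+u$, and take $v(\ell)$ as the output. The transfer function is $\mathcal G=\Phi_{12}/\det\Delta$. By~\cite[Theorem~3.4]{ScWiZw}, the system is BIBO stable if and only if $\mathcal G$ is the Laplace transform of a finite measure on $[0,\infty)$. We claim that this happens exactly when $\omega_\infty<0$.

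If $\omega_\infty<0$, then $\mathcal G(i\,\cdot)$ is the Fourier transform of a finite measure by Theorem~\ref{thm:crit}. This measure lives on $[0,\infty)$, because passivity gives $|\mathcal G|\le1/\mu$ on the right half-plane. Conversely, $\det\Phi=1$ implies
\begin{align*}
\frac1{\det\Delta}=\Phi_{11}(1-\mu\mathcal G)-\Phi_{21}\mathcal G .
\end{align*}
So BIBO stability makes $\det\bm\Delta$ invertible in $\fM$, and then $\omega_\infty<0$.

Thus all strings without Cantor part are BIBO stable. The strings of Corollary~\ref{cor:threshold}~(ii), and that of Example~\ref{ex:cantor} with $V\ge\pi/2$, are impedance-passive and exponentially stable in the energy norm, but not BIBO stable.~$\blacktriangleleft$
\end{ex}

\begin{ex}
Take the Timoshenko beam of~\cite[Example~4.2]{Sc}. It is clamped at one end and has velocity and angular velocity feedback with gain $\mu>0$ at the other, so that~\eqref{eq:diss} holds with $\kappa>0$. Its energy density is $\cH=\operatorname{diag}(K,1/\rho,EI,1/I_r)$, and its speeds are $\pm\sqrt{K/\rho}$ and $\pm\sqrt{EI/I_r}$.

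Suppose that the coefficients are uniformly positive, of bounded variation and without Cantor part. They may have infinitely many jumps. Suppose also that, at every point, the two positive speeds either agree or differ by at least a fixed constant. Both conditions hold, for instance, for any beam made of finitely many homogeneous segments. By Corollary~\ref{cor:sbv}, for every $\omega\in(\omega_2,0)$ there is a constant $C$ with
\begin{align*}
\norm{\cH x(t)}_\infty\le C\e^{\omega t}\norm{\cH x(0)}_\infty\qquad(t\ge0).
\end{align*}
So for every gain, the peak values of the shear force, the bending moment and the two velocities decay with the same growth bound as the energy norm.~$\blacktriangleleft$
\end{ex}

\end{document}
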